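# A short proof of the Bickel–Levina theorem on Fisher's rule and 'naive Bayes' when variables far outnumber observations

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the theorem of Bickel and Levina (2004) comparing Fisher's linear discriminant with the independence rule for two normal populations in high dimension. Each half of the theorem comes from one second-moment calculation. The argument gives explicit rates, dispenses with the condition $(\log p)/n\to0$, and lets the means range over any compact subset of $l_2$, as those authors conjectured. Their bound for the independence rule was printed as an equality. We show that this equality is false in general, identify the true limit, and prove that the constant in the bound cannot be improved uniformly over the sets of means.

*Keywords:* Fisher's linear discriminant; Kantorovich inequality; naive Bayes; worst-case error

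## 1. Introduction

With thousands of variables and few observations, classifiers that ignore correlations often beat classifiers that estimate them. Theorem 1 of Bickel and Levina (2004) explains this in the Gaussian model with $p$ variables and $n$ observations per class. If $p/n\to\infty$, the worst-case error of Fisher's rule tends to $\frac12$. If $(\log p)/n\to0$, that of the independence rule is asymptotically bounded by an explicit constant smaller than $\frac12$.

Their proof of the first assertion treats the identity covariance matrix through the spectral decomposition of its estimate. Their proof of the second uses exponential inequalities to control all $p$ sample variances at once, a reduction of the parameter set, and a bound on Fréchet derivatives.

The later work closest to ours is that of Girard. Girard (2008, Proposition 2.1) develops the spectral argument into a finite-sample lower bound for Fisher's rule with known means. Girard (2009, Section 5.2) bounds the mean squared error of an estimated discriminant direction coordinate by coordinate, for thresholded rules with diagonal covariance. We use that idea too. Fan and Fan (2008) and Ouyang and Liang (2017) study versions of the independence rule on other parameter sets, again with $\log p=o(n)$. For other regimes, see Shao *et al.* (2011) and Dobriban and Wager (2018).

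Section 2 contains the whole proof. For Fisher's rule we use only the range of the sample covariance matrix. For the independence rule we use only two moments of each reciprocal sample variance.

One part of the original statement cannot be proved: the equality sign in its display (2.5) must be read as '$\le$'. Section 3 gives a counterexample and the forms of sharpness that do hold. Section 4 compares the arguments, and Section 5 proves a lemma used only in Section 3. We do not consider the separate theorem of Bickel and Levina on banded rules.

## 2. Model and main result

We observe independent samples $X_{i1},\dots,X_{in}$ from $N_p(\mu_i,\Sigma)$, $i=0,1$, where $p=p_n\to\infty$. Write
$$
\theta=(\mu_0,\mu_1,\Sigma),\qquad \Delta=\mu_1-\mu_0,\qquad D=\operatorname{diag}(\Sigma),\qquad \Sigma_0=D^{-1/2}\Sigma D^{-1/2}.
$$
Vectors are embedded in $l_2$ by appending zeros, and $\preceq$ is the positive semidefinite order. Fix $c>0$, $0<k_1\le k_2$ and a compact set $B\subset l_2$, and put $K=k_2/k_1$. The parameter set, assumed non-empty, is
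$$
\Gamma=\Gamma_p=\{\theta:\ \Delta^{\mathrm T}\Sigma^{-1}\Delta\ge c^2,\ \ k_1I\preceq\Sigma\preceq k_2I,\ \ \mu_0,\mu_1\in B\}.
$$
Bickel and Levina take for $B$ the ellipsoid $B_{\mathbf a,d}=\{\mu:\sum_j a_j\mu_j^2\le d^2\}$, where $0<a_j\to\infty$. On $\Gamma$ we have
$$
k_1I\preceq D\preceq k_2I,\qquad K^{-1}I\preceq\Sigma_0\preceq KI,\qquad c\sqrt{k_1}\le\|\Delta\|\le\operatorname{diam}B. \tag{2.1}
$$

As in their paper, the means are estimated by $\hat\mu_{ij}=t_{jn}\overline X_{ij}$, with non-random weights chosen so that
$$
\varepsilon_n^2=\max_{i}\sup_\Gamma \mathrm E\|\hat\mu_i-\mu_i\|^2\to0. \tag{2.2}
$$
Such weights always exist. Indeed,
$$
\mathrm E\|\hat\mu_i-\mu_i\|^2=\sum_{j\le p}\{(1-t_{jn})^2\mu_{ij}^2+t_{jn}^2\sigma_{jj}/n\},
$$
so $t_{jn}=\mathbf 1\{j\le\sqrt n\}$ gives $\varepsilon_n^2\le\sup_B\sum_{j>\sqrt n}\mu_j^2+k_2/\sqrt n$, which tends to 0 by compactness. The formula also shows that the risk is at most $\max(1,k_2)$ times its value at $\Sigma=I$. Hence any weights that are uniformly consistent for $\Sigma=I$ qualify, including the Pinsker weights of the original paper.

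Let $\hat\Delta=\hat\mu_1-\hat\mu_0$ and $\hat\mu_\cdot=(\hat\mu_0+\hat\mu_1)/2$. Let $\hat\Sigma$ be the usual pooled sample covariance matrix, $\hat\Sigma^-$ its Moore–Penrose inverse and $\hat D$ its diagonal. Both rules have the form $\delta(X)=\mathbf 1\{\hat w^{\mathrm T}(X-\hat\mu_\cdot)>0\}$, with
$$
\hat w=\hat\Sigma^-\hat\Delta\ \text{ for Fisher's rule }\delta_{\mathrm F},\qquad
\hat w=\hat D^{-1}\hat\Delta\ \text{ for the independence rule }\delta_{\mathrm I}.
$$
For a new observation $X\sim N_p(\mu_0,\Sigma)$, the error and the worst-case error are
$$
\overline W(\delta,\theta)=P_\theta[\delta(X)=1],\qquad \overline W_\Gamma(\delta)=\sup_\Gamma\overline W(\delta,\theta).
$$

Finally, let $\overline\Phi$ be the standard normal tail function, and set
$$
\Psi(\theta)=\frac{\Delta^{\mathrm T}D^{-1}\Delta}{2(\Delta^{\mathrm T}D^{-1}\Sigma D^{-1}\Delta)^{1/2}},\qquad
\kappa(\Sigma)=\frac{\lambda_{\max}(\Sigma_0)}{\lambda_{\min}(\Sigma_0)},\qquad
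g(t)=\frac{\sqrt t}{1+t}.
$$
Appending an independent $N(0,k_1)$ variable maps $\Gamma_p$ into $\Gamma_{p+1}$. This preserves $\Psi$, and it preserves $\kappa$ because $\lambda_{\min}(\Sigma_0)\le1\le\lambda_{\max}(\Sigma_0)$. We may therefore define the monotone limits
$$
\psi=\lim_{p\to\infty}\inf_{\Gamma_p}\Psi,\qquad K_0=\lim_{p\to\infty}\sup_{\Gamma_p}\kappa\le K^2 .
$$
Below, $C$ denotes constants depending only on $k_1$, $k_2$ and $B$.

**Theorem 1.** *Let $B$ be any compact subset of $l_2$. The following bounds hold for all sufficiently large $n$, simultaneously for all $\theta\in\Gamma$.*

(a) $|\overline W(\delta_{\mathrm F},\theta)-\frac12|\le C\sqrt{n/p}$. *In particular, $\overline W_\Gamma(\delta_{\mathrm F})\to\frac12$ when $p/n\to\infty$.*

(b) $|\overline W(\delta_{\mathrm I},\theta)-\overline\Phi(\Psi(\theta))|\le C(\varepsilon_n+n^{-1/2})$, *and* $\Psi(\theta)\ge c\,g(\kappa(\Sigma))$. *In particular, however fast $p$ grows,*
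$$
\lim_{n\to\infty}\overline W_\Gamma(\delta_{\mathrm I})=\overline\Phi(\psi)\le\overline\Phi\!\left(\frac{\sqrt{K_0}}{1+K_0}\,c\right). \tag{2.3}
$$

We need one fact from normal sampling theory (Anderson 2003, Section 3.3, applied to each sample). With $m=2n-2$,
$$
m\hat\Sigma=\Sigma^{1/2}ZZ^{\mathrm T}\Sigma^{1/2}, \tag{2.4}
$$
where $Z$ is a $p\times m$ matrix of independent $N(0,1)$ variables, independent of $(\overline X_0,\overline X_1)$.

**Proof of Theorem 1.** Take $n\ge4$ so large that $2\varepsilon_n<c\sqrt{k_1}$, and put $u=\hat\mu_\cdot-\mu_0$. By (2.1) and (2.2),
$$
\mathrm E\|\hat\Delta-\Delta\|^2\le4\varepsilon_n^2<\|\Delta\|^2,\qquad
\mathrm E\|u-\tfrac12\Delta\|^2\le\varepsilon_n^2,\qquad
\mathrm E\|\hat\Delta\|^2+\mathrm E\|u\|^2\le C. \tag{2.5}
$$
The first bound forces $t_{jn}\ne0$ for some $j\le p$, so $\hat\Delta\ne0$ almost surely. Then $\hat w\neq0$ almost surely for both rules, since $\hat\Sigma^-\hat\Delta=0$ would require $Z^{\mathrm T}\Sigma^{1/2}\hat\Delta=0$, and $Z$ is independent of $\hat\Delta$.

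Write $\|v\|_\Sigma=\|\Sigma^{1/2}v\|$. Conditioning on the training data gives
$$
\overline W(\delta,\theta)=\mathrm E\,\overline\Phi(T),\qquad T=\hat w^{\mathrm T}u/\|\hat w\|_\Sigma .
$$
As $\overline\Phi$ is 1-Lipschitz, it suffices to bound $\mathrm E|T|$ in (a) and $\mathrm E|T-\Psi|$ in (b).

(a) Let $P$ be the orthogonal projection onto the column space of $Z$. The law of $Z$ is orthogonally invariant, so $\mathrm EP$ is a multiple of $I$. Its trace is at most $m$, so $\mathrm EP\preceq(m/p)I$.

The vector $\hat w=\hat\Sigma^-\hat\Delta$ lies in the range of $\hat\Sigma$. By (2.4), $\hat w=\Sigma^{1/2}v$ with $Pv=v$, and so
$$
|T|=\frac{|v^{\mathrm T}P\Sigma^{1/2}u|}{\|\Sigma v\|}\le\frac{\|P\Sigma^{1/2}u\|}{k_1}.
$$
Since $P$ is independent of $u$,
$$
\mathrm ET^2\le\frac{m}{p\,k_1^2}\,\mathrm E\,u^{\mathrm T}\Sigma u\le C\,\frac np ,
$$
which proves (a).

(b) Put $w=D^{-1}\Delta$, so that
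$$
T-\Psi=\frac{\hat w^{\mathrm T}(u-\frac12\Delta)}{\|\hat w\|_\Sigma}
+\left(\frac{\hat w}{\|\hat w\|_\Sigma}-\frac{w}{\|w\|_\Sigma}\right)^{\!\mathrm T}\frac\Delta2 .
$$
By the triangle inequality, the difference in large parentheses has $\Sigma$-norm at most $2\|\hat w-w\|_\Sigma/\|w\|_\Sigma$. Also $\|\Delta\|\le k_2\|w\|$. Therefore
$$
|T-\Psi|\le C\big(\|u-\tfrac12\Delta\|+\|\hat w-w\|\big). \tag{2.6}
$$
Now
$$
D(\hat w-w)=(\hat\Delta-\Delta)+(D\hat D^{-1}-I)\hat\Delta .
$$
By (2.4), each $\sigma_{jj}/\hat\sigma_{jj}$ is independent of $\hat\Delta$ and distributed as $m/\chi^2_m$, whose first two moments are $m/(m-2)$ and $m^2/\{(m-2)(m-4)\}$. Hence
$$
\mathrm E\|(D\hat D^{-1}-I)\hat\Delta\|^2
=\sum_j\mathrm E\Big(\frac{\sigma_{jj}}{\hat\sigma_{jj}}-1\Big)^2\,\mathrm E\hat\Delta_j^2
=\frac{2m+8}{(m-2)(m-4)}\,\mathrm E\|\hat\Delta\|^2\le\frac Cn. \tag{2.7}
$$
Together, (2.5)–(2.7) give $\mathrm E|T-\Psi|\le C(\varepsilon_n+n^{-1/2})$.

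The lower bound on $\Psi$ is the Kantorovich inequality, as in the original paper. We include its classical proof. Put $x=D^{-1/2}\Delta$, so that $\Psi=x^{\mathrm T}x/\{2(x^{\mathrm T}\Sigma_0x)^{1/2}\}$ and $x^{\mathrm T}\Sigma_0^{-1}x\ge c^2$. Suppose that $[\alpha,\beta]\subset(0,\infty)$ contains the spectrum of $\Sigma_0$. On this interval $\lambda+\alpha\beta/\lambda\le\alpha+\beta$, so
$$
(\alpha+\beta)\,x^{\mathrm T}x\ \ge\ x^{\mathrm T}\Sigma_0x+\alpha\beta\,x^{\mathrm T}\Sigma_0^{-1}x\ \ge\ 2c\,(\alpha\beta\,x^{\mathrm T}\Sigma_0x)^{1/2}. \tag{2.8}
$$
Taking $\alpha,\beta$ to be the extreme eigenvalues gives $\Psi\ge c\,g(\kappa(\Sigma))$. Since $g$ decreases on $[1,\infty)$, (2.3) follows. □

## 3. Sharpness of the bound

Bickel and Levina state (2.3) with equality. They justify attainment by the case in which all eigenvalues coincide, which covers only $K_0=1$. In general, the mean difference that is extremal in (2.8) need not be available in $B-B$.

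**Example 1.** Take $a_j=j$, $d=1$, $k_1=1$, $k_2=3$ and $c=2$, and let $e_1$ be the first coordinate vector. On $\Gamma$,
$$
4\le\Delta^{\mathrm T}\Sigma^{-1}\Delta\le\|\Delta\|^2\le4 .
$$
This forces $\mu_1=-\mu_0=\pm e_1$ and $\Sigma e_1=e_1$. Thus $\Psi\equiv1$ and $\overline W_\Gamma(\delta_{\mathrm I})\to\overline\Phi(1)$. But the second and third variables may have covariance matrix $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, so $K_0\ge3$. The right-hand side of (2.3) is therefore at least $\overline\Phi(\sqrt3/2)>\overline\Phi(1)$.

The next result settles the question in general. Part (b) recovers the printed equality when the bound on the correlation condition number is imposed as a constraint. Part (c) shows that the failure in Example 1 is not caused by the special choice of $B$.

**Proposition 1.** *We always have $K_0=K^2$. Moreover:*

(a) *If $K=1$ and $B=B_{\mathbf a,d}$, equality holds in (2.3).*

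(b) *Let $1\le\kappa_0<K^2$, and let $B=B_{\mathbf a,d}$ with $d$ sufficiently large. On $\Gamma'=\{\theta\in\Gamma:\kappa(\Sigma)\le\kappa_0\}$ the maximum of $\kappa$ is $\kappa_0$ for large $p$, and*
$$
\lim_{n\to\infty}\overline W_{\Gamma'}(\delta_{\mathrm I})=\overline\Phi\!\left(\frac{\sqrt{\kappa_0}}{1+\kappa_0}\,c\right).
$$
*Consequently, the gap in (2.3) tends to 0 as $d\to\infty$.*

(c) *If $K>1$, the inequality in (2.3) is strict for every compact $B$.*

Part (c) uses the following lemma, proved in Section 5.

**Lemma 1.** *If $0\preceq A\preceq I$, then every vector $y$ satisfies*
$$
\max_jy_j^4\le2\|y\|^2\,y^{\mathrm T}\{\operatorname{diag}(A)+I-A\}y .
$$

**Proof of Proposition 1.** Let $J$ be the $q\times q$ matrix with all entries $1/q$. To any point of $\Gamma$ append two independent blocks of centred variables, with covariance matrices $k_1I+(k_2-k_1)J$ and $k_2I-(k_2-k_1)J$. The result lies in $\Gamma_{p+2q}$. Its correlation matrix has among its eigenvalues
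$$
\frac{k_2}{k_1+(k_2-k_1)/q}\qquad\text{and}\qquad\frac{k_1}{k_2-(k_2-k_1)/q},
$$
which tend to $K$ and $1/K$ as $q\to\infty$. Hence $K_0=K^2$.

(a) Here $\Sigma=k_1I$. Shrink both means of any point of $\Gamma$ by a common factor until $\Delta^{\mathrm T}\Sigma^{-1}\Delta=c^2$. Then $\Psi=c/2=c\,g(1)$.

(b) We have just found a matrix with spectrum in $[k_1,k_2]$ and $\kappa>\kappa_0$. By continuity, the segment joining it to $k_1I$ contains a matrix $\Sigma$ with $\kappa(\Sigma)=\kappa_0$. Let $x$ be the sum of two orthonormal eigenvectors of $\Sigma_0$ belonging to its extreme eigenvalues, rescaled so that $x^{\mathrm T}\Sigma_0^{-1}x=c^2$. Both inequalities in (2.8) are then equalities.

For large $d$, the point $(0,D^{1/2}x,\Sigma)$ belongs to $\Gamma'$, as do its extensions to higher dimensions. So $\inf_{\Gamma'}\Psi=c\,g(\kappa_0)$ for large $p$, and Theorem 1(b) gives the limit. It also follows that $c\,g(K^2)\le\psi\le c\,g(\kappa_0)$ for large $d$. Letting $\kappa_0\uparrow K^2$ proves the last assertion.

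(c) Suppose that $\Psi\to c\,g(K^2)=c/(K+K^{-1})$ along a sequence of parameter points of arbitrary dimensions. All vectors below are bounded along this sequence, by (2.1). Apply (2.8) with $\alpha=K^{-1}$ and $\beta=K$. Its outer members differ by
$$
2(x^{\mathrm T}\Sigma_0x)^{1/2}\{(K+K^{-1})\Psi-c\}\to0.
$$
So the gap in its first inequality also tends to 0. That is, $x^{\mathrm T}Gx\to0$, where
$$
G=(K+K^{-1})I-\Sigma_0-\Sigma_0^{-1}=\Sigma_0^{-1}(KI-\Sigma_0)(\Sigma_0-K^{-1}I).
$$
Put $y=D^{-1/2}(\Sigma_0-K^{-1}I)x$ and $z=D^{-1/2}(KI-\Sigma_0)x$. Diagonalizing $\Sigma_0$ gives
$$
\begin{aligned}
y^{\mathrm T}(KD-\Sigma)y&=x^{\mathrm T}(KI-\Sigma_0)(\Sigma_0-K^{-1}I)^2x\le K^2x^{\mathrm T}Gx\to0,\\
z^{\mathrm T}(\Sigma-K^{-1}D)z&=x^{\mathrm T}(KI-\Sigma_0)^2(\Sigma_0-K^{-1}I)x\le K^2x^{\mathrm T}Gx\to0 .
\end{aligned}
$$
The matrix $A=(\Sigma-k_1I)/(k_2-k_1)$ satisfies $0\preceq A\preceq I$, and
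$$
\frac{KD-\Sigma}{k_2-k_1}=K\operatorname{diag}(A)+I-A,\qquad
\frac{\Sigma-K^{-1}D}{k_2-k_1}=K^{-1}\operatorname{diag}(I-A)+A .
$$
Lemma 1, applied to $(A,y)$ and to $(I-A,z)$, shows that $\max_j|y_j|\to0$ and $\max_j|z_j|\to0$. Since $y+z=(K-K^{-1})D^{-1}\Delta$, we obtain $\max_j|\Delta_j|\to0$. On the compact set $B-B$, coordinatewise convergence implies convergence in norm. Thus $\|\Delta\|\to0$, contradicting (2.1). □

## 4. Discussion

The main saving is in (2.7). The error in the $j$th sample variance reaches the classifier only after multiplication by $\hat\Delta_j$, and the squares of these multipliers have bounded expected sum. Uniform consistency of $\hat D$ is therefore unnecessary. This removes the exponential inequalities (Lemmas 3 and 4 of Bickel and Levina), the union bound and the condition on $\log p$. Because (2.6) holds globally, their reduction of the parameter set (Lemma 5) and their derivative bounds are not needed either.

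In part (a), the idea that a random $m$-dimensional subspace captures a fraction $m/p$ of a vector's squared length is theirs. Applying it to the range of $\hat\Sigma$ alone avoids the joint law of the sample eigenvalues and eigenvectors. It also avoids reducing to $\Sigma=I$ by a change of coordinates, an operation that the Moore–Penrose inverse of a singular matrix does not in general respect. We thus obtain the limit $\frac12$ uniformly over $\Gamma$, whereas the case $\Sigma=I$ alone bounds the worst-case error only from below.

The proof of Theorem 1 uses compactness only to bound $\|\Delta\|$ and to produce weights satisfying (2.2). Some such control of the estimated means is essential: Fan and Fan (2008) show that with raw sample means the independence rule can itself be as poor as guessing.

## 5. Proof of the remaining lemma

**Proof of Lemma 1.** The Cauchy–Schwarz inequality for the semidefinite forms $A$ and $I-A$ gives
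$$
|(Ay)_j|\le A_{jj}^{1/2}\|y\|,\qquad |((I-A)y)_j|\le\{y^{\mathrm T}(I-A)y\}^{1/2}.
$$
Hence
$$
y_j^2=y_j(Ay)_j+y_j((I-A)y)_j\le\|y\|\Big[(A_{jj}y_j^2)^{1/2}+\{y^{\mathrm T}(I-A)y\}^{1/2}\Big].
$$
Square both sides, and use $(s+t)^2\le2(s^2+t^2)$ and $A_{jj}y_j^2\le y^{\mathrm T}\operatorname{diag}(A)y$. □
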